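# Short Proof of the Local Minimum Principle for Optimal Control Problems Subject to Differential-Algebraic Equations of Index Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the local minimum principle of Gerdts for smooth optimal control problems with semiexplicit index-2 differential-algebraic equations, boundary conditions, and pure state constraints. The controls are restricted either by a convex set or by mixed control-state constraints that satisfy a uniform rank condition. One argument covers both cases. It consists of one application of the implicit function theorem, a quadratic penalty on a finite-dimensional polytope, and one integration by parts. No functional on $L^\infty$ has to be represented. The rank condition includes a bound on a pseudoinverse that is missing from the original statement for mixed constraints, and an example shows that the statement is false without it.

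**Key Words.** Optimal control, local minimum principle, differential-algebraic equations of index two, state constraints, penalty functions.

## 1. Introduction

Minimum principles for ordinary differential equations go back to Pontryagin et al. (Ref. 1) and Hestenes (Ref. 2); for state constraints, see the survey of Hartl et al. (Ref. 3). Differential-algebraic equations (DAEs) of index one were treated by de Pinho and Vinter (Ref. 4), and mixed constraints of full rank by de Pinho and Ilchmann (Ref. 5). The local minimum principle for index-2 DAEs with state constraints is due to Gerdts (Refs. 6, 7; see also Ref. 8). Li and Ye (Ref. 9) studied implicit systems by nonsmooth analysis. Short or elementary proofs of the Pontryagin principle for ordinary differential equations were given by Arutyunov and Vinter (Ref. 10), Korytowski (Ref. 11), Dmitruk and Osmolovskii (Ref. 12), and Ioffe (Ref. 13).

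The proof in Refs. 6, 7 starts from a Fritz John theorem with infinite-dimensional equality constraints. This requires an analysis of the range of the linearized DAE and produces multipliers in the duals of $L^\infty$ and $W^{1,\infty}$. Separate representation theorems then turn these functionals into functions. One can instead reduce the index and quote a minimum principle with state and mixed constraints, but this moves the work into the quoted theorem. Our purpose is to give a complete proof that needs none of these steps.

Let $I=[t_0,t_f]$ be a fixed compact interval with $t_0<t_f$. The DAE is

$$\dot x(t)=f(t,x(t),y(t),u(t)),\quad\text{a.e. in } I, \tag{1}$$

$$0=g(t,x(t)),\quad\text{in } I, \tag{2}$$

where $g$ has as many components as the algebraic variable $y$.

**Problem 1.1. DAE Optimal Control Problem.** Among all $x\in W^{1,\infty}(I,\mathbb R^{n_x})$, $y\in L^\infty(I,\mathbb R^{n_y})$, $u\in L^\infty(I,\mathbb R^{n_u})$, minimize

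$$F(x,y,u):=\varphi(x(t_0),x(t_f))+\int_I f_0(t,x(t),y(t),u(t))\,dt \tag{3}$$

subject to (1)–(2) and

$$\psi(x(t_0),x(t_f))=0\in\mathbb R^{n_\psi}, \tag{4}$$

$$c(t,x(t),y(t),u(t))\le 0\in\mathbb R^{n_c},\quad\text{a.e. in } I, \tag{5}$$

$$s(t,x(t))\le 0\in\mathbb R^{n_s},\quad\text{in } I, \tag{6}$$

$$u(t)\in\mathcal U,\quad\text{a.e. in } I. \tag{7}$$

A weak local minimum $(\hat x,\hat y,\hat u)$ is a local minimum in the norm of $W^{1,\infty}\times L^\infty\times L^\infty$. The argument $[t]$ indicates evaluation along it and is sometimes suppressed. Derivatives of endpoint functions are taken at $(\hat x(t_0),\hat x(t_f))$. We call a function *smooth* if it is continuous and its first partial derivatives in all variables other than $t$ exist and are jointly continuous.

**Assumption 1.1.** The matrix $M(t):=g'_x[t]f'_y[t]$ is invertible a.e. in $I$, with essentially bounded inverse.

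**Assumption 1.2.** The functions $\varphi,\psi,f_0,f,c,s$ are smooth, and $g$ is of class $C^2$.

BV denotes the functions of bounded variation on $I$, and NBV those which vanish at $t_0$ and are right continuous in $(t_0,t_f)$. A componentwise nondecreasing $\mu\in\mathrm{NBV}$ is identified with its nonnegative vector measure on $I$. Integrals with respect to $\mu$ are Riemann-Stieltjes integrals.

Besides calculus, the proof uses four textbook facts.

- The implicit function theorem holds for $C^1$ maps between Banach spaces whose partial derivative in the unknown is an isomorphism.
- A linear initial-value problem with coefficients and forcing in $L^\infty$ has a unique solution in $W^{1,\infty}$, which depends continuously on the initial value and the forcing.
- The nonnegative measures on $I$ of mass at most one form a compact metrizable set in the weak* topology of $C(I)^*$.
- Integration by parts is valid for a Lipschitz function and a function of bounded variation.

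The individual devices are known. The differentiated constraint is used in Refs. 6, 7. Solving regular mixed constraints by an implicit function theorem is classical (Refs. 2, 4, 5). The penalty is that of McShane (Ref. 14), and penalized finite-dimensional approximations are used in Ref. 10. Passing from finitely many variations to all of them by compactness is an idea of Dubovitskii and Milyutin; see Ref. 12. Our contribution is the arrangement. The DAE and the control constraints are solved *before* any multiplier is introduced, and their multipliers are afterwards *defined* by a linear equation, which makes their regularity evident.

Section 2 contains the core of the proof. Section 3 obtains the two local minimum principles from it by substitution. Sections 4 and 5 are supplements: they recover the constraint qualification of Ref. 6 and give the counterexample.

## 2. Abstract Necessary Conditions and Multiplier Construction

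We begin with a multiplier rule for finitely many equality constraints.

**Lemma 2.1.** Let $Q$ be a convex subset of a Banach space $P$, with $0\in Q$. Let $J,\Psi,S$ be $C^1$ maps from a neighborhood of $0$ into $\mathbb R$, $\mathbb R^q$, $C(I,\mathbb R^{n_s})$, respectively. Suppose that $0$ is a local minimum of $J$ subject to $p\in Q$, $\Psi(p)=0$, $S(p)\le0$. Then, there exist $l_0\ge0$, $\rho\in\mathbb R^q$, and a nondecreasing $\mu\in\mathrm{NBV}$ such that

$$l_0+|\rho|+\sum_i\mu_i(t_f)=1, \tag{8}$$

$$\int_I S(0)^\top d\mu=0, \tag{9}$$

$$L(p):=l_0J'(0)p+\rho^\top\Psi'(0)p+\int_I(S'(0)p)^\top d\mu\ge0,\quad\text{for all } p\in Q. \tag{10}$$

**Proof.** The triples $(l_0,\rho,\mu)$ with $l_0\ge0$, $\mu$ nondecreasing, and (8) form a weak* compact metrizable set $\Lambda$. Condition (9) and each single inequality in (10) define closed subsets of $\Lambda$. By the finite intersection property, it suffices to obtain (9) together with (10) for finitely many points of $Q$. As $L$ is linear, we may scale these points toward $0$. Then, they and $0$ span a polytope $K\subseteq Q$ contained in a ball on which the maps are $C^1$ and $0$ is optimal.

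Equip the linear span of $K$ with a Euclidean norm. For $k\in\mathbb N$, let $p_k$ minimize

$$J(p)+|p|^2+k|\Psi(p)|^2+k\int_I|S(p)^+|^2dt$$

over $K$, where $S(p)^+$ is the componentwise positive part. The minimal value is at most $J(0)$. Hence, any cluster point $\bar p$ of $(p_k)$ is feasible and satisfies $J(\bar p)+|\bar p|^2\le J(0)\le J(\bar p)$. Thus, $p_k\to0$.

Choose $l_k\in(0,1]$ so that, with

$$\rho_k:=2kl_k\Psi(p_k),\qquad d\mu^k:=2kl_kS(p_k)^+dt,$$

the triple $(l_k,\rho_k,\mu^k)$ lies in $\Lambda$. For $p\in K$, the derivative of the penalized function at $p_k$ in the direction $h_k:=p-p_k$ is nonnegative. Multiplied by $l_k$, this reads

$$l_kJ'(p_k)h_k+2l_k\langle p_k,h_k\rangle+\rho_k^\top\Psi'(p_k)h_k+\int_I(S'(p_k)h_k)^\top d\mu^k\ge0.$$

Also, $\int_I S(p_k)^\top d\mu^k\ge0$. Pass to a subsequence along which the triples converge in $\Lambda$. The integrands converge uniformly, so the limit satisfies (10) on $K$ and $\int_I S(0)^\top d\mu\ge0$. Since $S(0)\le0$, this gives (9). □

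In the next problem, the variable $v$ plays the role of the pair $(y,u)$.

**Problem 2.1.** Among all $x\in W^{1,\infty}(I,\mathbb R^{n_x})$, $v\in L^\infty(I,\mathbb R^{n_v})$, minimize the functional $F(x,v)$ in (3) subject to (6) and

$$\dot x=f(t,x,v),\quad b(t,x,v)\in D,\quad\text{a.e. in } I,\qquad \chi(x(t_0),x(t_f))=0. \tag{11}$$

Here, $D\subseteq\mathbb R^r$ is convex and $\chi$ takes values in $\mathbb R^q$. Put

$$H:=l_0f_0+\lambda^\top f+\nu^\top b,\qquad \ell:=l_0\varphi+\rho^\top\chi.$$

**Theorem 2.1. Necessary Conditions.** Let $\varphi,\chi,f_0,f,b,s$ be smooth and let $(\hat x,\hat v)$ be a weak local minimum of Problem 2.1. Suppose that $b'_v[t]R(t)=\mathrm{Id}$ a.e. for some matrix function $R\in L^\infty$. Then, there exist $l_0\ge0$, $\rho\in\mathbb R^q$, and a nondecreasing $\mu\in\mathrm{NBV}$, not all zero, together with $\lambda\in\mathrm{BV}$ and $\nu\in L^\infty$, such that

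$$\lambda(t)=(\ell'_{x_f})^\top+\int_t^{t_f}H'_x[\tau]^\top d\tau+\int_t^{t_f}s'_x[\tau]^\top d\mu(\tau),\quad\text{in } I, \tag{12}$$

$$\lambda(t_0)^\top=-\ell'_{x_0}, \tag{13}$$

$$H'_v[t]=0,\qquad \nu(t)^\top(d-b[t])\le0\ \text{ for all } d\in D,\quad\text{a.e. in } I, \tag{14}$$

$$\int_I s[t]^\top d\mu(t)=0. \tag{15}$$

**Proof.**

(a) *Parametrization.* Let $P:=\mathbb R^{n_x}\times L^\infty(I,\mathbb R^{n_v})\times L^\infty(I,\mathbb R^r)$. For $p=(a,e,w)\in P$, consider the system

$$x(t_0)=\hat x(t_0)+a,\quad \dot x=f(\cdot,x,v),\quad b(\cdot,x,v)=b[\cdot]+w,\qquad v:=\hat v+e+R\omega, \tag{16}$$

in the unknown $(x,\omega)\in W^{1,\infty}\times L^\infty(I,\mathbb R^r)$. For $p=0$, it is solved by $(\hat x,0)$. Its residual is a $C^1$ map into $\mathbb R^{n_x}\times L^\infty\times L^\infty$, because the derivatives of $f$ and $b$ are uniformly continuous on compact sets. Since $b'_vR=\mathrm{Id}$, the partial derivative in the unknown is

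$$(\delta x,\delta\omega)\mapsto\big(\delta x(t_0),\ \delta\dot x-f'_x\delta x-f'_vR\,\delta\omega,\ b'_x\delta x+\delta\omega\big).$$

This is an isomorphism: the third component determines $\delta\omega$ from $\delta x$, and a linear initial-value problem for $\delta x$ remains.

The implicit function theorem provides a $C^1$ family $(x_p,v_p)$ of solutions of (16) for small $p$, equal to $(\hat x,\hat v)$ at $p=0$. Its derivative at $0$ in the direction $(a,e,w)$ is the unique solution $(\delta x,\delta v)$ of

$$\delta x(t_0)=a,\quad \delta\dot x=f'_x\delta x+f'_v\delta v,\quad b'_x\delta x+b'_v\delta v=w,\quad \delta v=e+R\,\delta\omega. \tag{17}$$

Define

$$Q:=\{(a,e,w)\in P: b[t]+w(t)\in D\text{ a.e.}\},$$

$$J(p):=F(x_p,v_p),\quad \Psi(p):=\chi(x_p(t_0),x_p(t_f)),\quad S(p):=s(\cdot,x_p(\cdot)).$$

The set $Q$ is convex and contains $0$. If $p\in Q$ is small, $\Psi(p)=0$, and $S(p)\le0$, then $(x_p,v_p)$ is feasible and close to $(\hat x,\hat v)$. So Lemma 2.1 applies. It yields $(l_0,\rho,\mu)\ne0$ with (15) such that

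$$L(p)=\ell'_{x_0}a+\ell'_{x_f}\delta x(t_f)+\int_I l_0(f'_{0,x}\delta x+f'_{0,v}\delta v)\,dt+\int_I(s'_x\delta x)^\top d\mu \tag{18}$$

is nonnegative on $Q$.

(b) *Construction of $\lambda$ and $\nu$.* We define these functions by (12) and

$$\nu^\top:=-(l_0f'_{0,v}+\lambda^\top f'_v)R,\qquad\text{that is,}\quad H'_vR=0. \tag{19}$$

After substitution of (19), equation (12) is a linear terminal-value problem with bounded coefficients and bounded forcing for the function $\lambda(t)-\int_t^{t_f}s'_x[\tau]^\top d\mu(\tau)$. It has a unique Lipschitz solution. Hence, $\lambda\in\mathrm{BV}$ and $\nu\in L^\infty$.

(c) *Integration by parts.* By (12), we have $d\lambda=-(H'_x)^\top dt-(s'_x)^\top d\mu$, and therefore

$$\ell'_{x_f}\delta x(t_f)+\int_I(s'_x\delta x)^\top d\mu=\lambda(t_0)^\top a+\int_I(\lambda^\top\delta\dot x-H'_x\delta x)\,dt.$$

By (17) and (19),

$$l_0(f'_{0,x}\delta x+f'_{0,v}\delta v)+\lambda^\top\delta\dot x+\nu^\top w=H'_x\delta x+H'_v\delta v=H'_x\delta x+H'_ve.$$

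Inserting both relations into (18) gives, for all $p\in P$,

$$L(p)=(\ell'_{x_0}+\lambda(t_0)^\top)a+\int_I(H'_ve-\nu^\top w)\,dt. \tag{20}$$

(d) *Conclusion.* The set $Q$ contains $(a,0,0)$ for every $a$, which gives (13). For $z\in\mathbb R^{n_v}$, $d\in D$, and measurable $A\subseteq I$, it also contains $(0,\,1_Az,\,1_A(d-b[\cdot]))$. Since $A$ is arbitrary, (20) shows that

$$H'_v[t]z-\nu(t)^\top(d-b[t])\ge0,\quad\text{a.e. in } I.$$

Let $(z,d)$ run through a countable dense subset of $\mathbb R^{n_v}\times D$. By continuity, the inequality then holds for all $(z,d)$ outside a single null set. As $z$ is unrestricted, (14) follows. □

## 3. Local Minimum Principles

Set $\gamma:=g'_t+g'_xf$, which is smooth under Assumption 1.2. The Hamiltonian of Ref. 6 is

$$\mathcal H(t,x,y,u,\lambda_f,\lambda_g,l_0):=l_0f_0+\lambda_f^\top f+\lambda_g^\top\gamma.$$

Along any solution of (1), the function $g(t,x(t))$ is Lipschitz with derivative $\gamma$. Thus, given (1), equation (2) is equivalent to

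$$g(t_0,x(t_0))=0,\qquad \gamma(t,x(t),y(t),u(t))=0,\quad\text{a.e. in } I. \tag{21}$$

In both proofs below, we apply Theorem 2.1 with

$$v:=(y,u),\quad \chi(x_0,x_f):=(\psi(x_0,x_f),\,g(t_0,x_0)),\quad \rho=(\sigma,\zeta),\quad \lambda=\lambda_f.$$

**Theorem 3.1. Local Minimum Principle with a Convex Control Set.** Let $(\hat x,\hat y,\hat u)$ be a weak local minimum of Problem 1.1 without the constraints (5). Let $\mathcal U$ be convex and let Assumptions 1.1 and 1.2 hold. Then, there exist $l_0\in\mathbb R$, $\lambda_f\in\mathrm{BV}(I,\mathbb R^{n_x})$, $\lambda_g\in L^\infty(I,\mathbb R^{n_y})$, $\mu\in\mathrm{NBV}(I,\mathbb R^{n_s})$, $\zeta\in\mathbb R^{n_y}$, $\sigma\in\mathbb R^{n_\psi}$ with the following properties:

(i) $l_0\ge0$ and $(l_0,\zeta,\sigma,\mu)\ne0$;

(ii) adjoint equations,

$$\lambda_f(t)=\lambda_f(t_f)+\int_t^{t_f}\mathcal H'_x[\tau]^\top d\tau+\sum_{i=1}^{n_s}\int_t^{t_f}s'_{i,x}[\tau]^\top d\mu_i(\tau),\quad\text{in } I,$$

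$$\mathcal H'_y[t]=0,\quad\text{a.e. in } I;$$

(iii) transversality conditions,

$$\lambda_f(t_0)^\top=-\big(l_0\varphi'_{x_0}+\sigma^\top\psi'_{x_0}+\zeta^\top g'_x[t_0]\big),\qquad \lambda_f(t_f)^\top=l_0\varphi'_{x_f}+\sigma^\top\psi'_{x_f};$$

(iv) optimality condition: for almost every $t$,

$$\mathcal H'_u[t](u-\hat u(t))\ge0,\quad\text{for all } u\in\mathcal U;$$

(v) complementarity condition: each $\mu_i$ is nondecreasing, and it is constant on every open interval on which $s_i[t]<0$.

**Proof.** Take $b:=(\gamma,u)$ and $D:=\{0\}\times\mathcal U$. By (21), Problems 1.1 and 2.1 coincide. We have

$$b'_v=\begin{pmatrix}M&g'_xf'_u\\0&\mathrm{Id}\end{pmatrix},$$

and this matrix has an essentially bounded inverse by Assumption 1.1. So Theorem 2.1 applies and gives (i).

Write $\nu=(\lambda_g,\xi)$, so that $H=\mathcal H+\xi^\top u$. Equations (12)–(13) give (iii) and the first equation in (ii). Condition (14) says that $\mathcal H'_y=0$, $\mathcal H'_u=-\xi^\top$, and $\xi^\top(u-\hat u)\le0$ for all $u\in\mathcal U$. This completes (ii) and proves (iv). Finally, (15) and $s[t]\le0$ show that $\mu_i$ gives no mass to $\{t:s_i[t]<0\}$, which is (v). □

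This contains Theorem 3.1 of Ref. 6, where $\mathcal U$ is also required to be closed with nonempty interior. For mixed constraints, let $\hat{\mathcal H}:=\mathcal H+\eta^\top c$.

**Theorem 3.2. Local Minimum Principle with Mixed Control-State Constraints.** Let $(\hat x,\hat y,\hat u)$ be a weak local minimum of Problem 1.1 with $\mathcal U=\mathbb R^{n_u}$, and let Assumption 1.2 hold. Suppose that, a.e. in $I$, the matrix $c'_u[t]$ has rank $n_c$ and

$$\hat M:=g'_x(f'_y-f'_uNc'_y),\qquad\text{where}\quad N:=(c'_u)^\top\big(c'_u(c'_u)^\top\big)^{-1},$$

is invertible. Suppose that $N$ and $\hat M^{-1}$ are essentially bounded. Then, there exist multipliers as in Theorem 3.1 and $\eta\in L^\infty(I,\mathbb R^{n_c})$ such that (i), (ii), (iii), (v) hold with $\hat{\mathcal H}$ in place of $\mathcal H$, and

$$\hat{\mathcal H}'_u[t]=0,\qquad \eta(t)\ge0,\qquad \eta(t)^\top c[t]=0,\quad\text{a.e. in } I.$$

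**Proof.** Take $b:=(\gamma,c)$ and $D:=\{0\}\times(-\infty,0]^{n_c}$. Define $R(\alpha,\beta):=(\delta y,\delta u)$ by

$$\delta y:=\hat M^{-1}(\alpha-g'_xf'_uN\beta),\qquad \delta u:=N(\beta-c'_y\delta y).$$

Then, $R$ is essentially bounded, $g'_x(f'_y\delta y+f'_u\delta u)=\alpha$, and $c'_y\delta y+c'_u\delta u=\beta$. Hence, $b'_vR=\mathrm{Id}$ and Theorem 2.1 applies.

With $\nu=(\lambda_g,\eta)$, we have $H=\hat{\mathcal H}$. The inequality in (14) reads $\eta^\top(d-c[t])\le0$ for all $d\le0$, which means $\eta\ge0$ and $\eta^\top c[t]=0$. The other assertions are read off from (12)–(15) as before. □

**Remark 3.1.** Theorem 3.2 of Ref. 6 does not list the boundedness of the pseudoinverse $N$ among its hypotheses. This is the only hypothesis we have added, and Section 5 shows that the theorem is false without it. Uniform rank conditions of this kind are standard for mixed constraints; cf. Ref. 5.

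## 4. Regularity

The same identity (20) yields the criterion of Ref. 6 for $l_0=1$. Call $(\delta x,\delta y,\delta u)\in W^{1,\infty}\times L^\infty\times L^\infty$ a *tangent* if

$$\delta\dot x=f'_x\delta x+f'_y\delta y+f'_u\delta u,\quad\text{a.e. in } I,\qquad g'_x\delta x=0,\quad\text{in } I.$$

Put $\delta\psi:=\psi'_{x_0}\delta x(t_0)+\psi'_{x_f}\delta x(t_f)$. Condition (i) below restates the rank condition (33) of Ref. 6.

**Theorem 4.1.** Let Assumption 1.1 and the hypotheses of Theorem 3.1 or 3.2 hold. Suppose further that:

(i) every vector in $\mathbb R^{n_\psi}$ equals $\delta\psi$ for some tangent with $\delta u=0$;

(ii) some tangent satisfies $\delta\psi=0$, $s[t]+s'_x\delta x<0$ in $I$, and the following. In the case of Theorem 3.1, $\hat u+\delta u$ is an interior point, in $L^\infty$, of the set of controls satisfying (7). In the case of Theorem 3.2, all components of $c[t]+c'_x\delta x+c'_y\delta y+c'_u\delta u$ are a.e. at most $-\varepsilon$, for some $\varepsilon>0$.

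Then, the multipliers can be chosen with $l_0=1$.

**Proof.** Suppose that the multipliers constructed above have $l_0=0$. Write $\nu=(\lambda_g,\nu_2)$. A tangent solves (17) with $a=\delta x(t_0)$, $e=\delta v$, $\delta\omega=0$, and $w=(0,w_2)$. Indeed, the first block of $w$ is $\gamma'_x\delta x+\gamma'_v\delta v=(d/dt)(g'_x\delta x)=0$. Comparing (18) with (20), and using (13)–(15), we get

$$\sigma^\top\delta\psi+\int_I(s[t]+s'_x\delta x)^\top d\mu+\int_I\nu_2^\top w_2\,dt=0. \tag{22}$$

For the tangent in (ii), condition (14) gives $\nu_2^\top w_2\le-\varepsilon|\nu_2|$ a.e., for some $\varepsilon>0$. Hence, (22) forces $\mu=0$ and $\nu_2=0$. Then, (22) and (i) give $\sigma=0$.

The system (12), (19) is now homogeneous, so $\lambda_f=0$, and (13) gives $\zeta^\top g'_x[t_0]=0$. On the other hand, $\zeta^\top=\zeta^\top g'_x[t]f'_y[t]M(t)^{-1}$ a.e. Letting $t\to t_0$ outside a null set, we find $\zeta=0$. This contradicts nontriviality. So $l_0>0$, and we divide all multipliers by $l_0$. □

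## 5. Example

We show that the bound on $N$ cannot be dropped from Theorem 3.2. Let $I=[0,1]$ and let all variables be scalar. There are no boundary conditions or state constraints. The task is to minimize $\int_0^1u(t)\,dt$ subject to

$$\dot x=y,\qquad 0=x,\qquad c(t,u):=-tu\le0.$$

Feasible controls are nonnegative a.e., so $(0,0,0)$ is a global minimum. The data are polynomials, $M=\hat M=1$, and $c'_u=-t$ has rank one for $t>0$. Thus, all hypotheses printed in Theorem 3.2 of Ref. 6 hold, while $N=-1/t$ is unbounded. We have

$$\hat{\mathcal H}=l_0u+(\lambda_f+\lambda_g)y-\eta tu.$$

The condition $\hat{\mathcal H}'_u=0$ reads $l_0=t\eta(t)$ a.e. For $\eta\in L^\infty$, this forces $l_0=0$ and $\eta=0$. The adjoint equations and $\lambda_f(1)=0$ give $\lambda_f=\lambda_g=0$, and $\zeta=-\lambda_f(0)=0$. Hence, no nontrivial multipliers of the asserted class exist.

## 6. Conclusions

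The two local minimum principles are instances of one theorem about a constraint $b(t,x,v)\in D$, where $D$ is convex and $b'_v$ has a bounded right inverse. The index-2 hypothesis, or its counterpart for mixed constraints, serves only to supply this inverse. Once the values of $b$ are taken as parameters, only the boundary conditions and the state constraints need multipliers, and a finite-dimensional penalty argument provides them. The remaining multipliers are then determined by the linear system (12), (19).
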